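# Error Contraction in Densely Interacting Stochastic Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A large stochastic system is usually monitored through an approximate belief state, and the approximation must be renewed at every step. Boyen and Koller proved that the resulting errors stay bounded, because the dynamics contract relative entropy. Their contraction rate is exponentially small in the number of subprocesses that one subprocess can influence, however weak those influences are. We prove a rate in which only selected edges are counted. All other edges enter through the operator norm of an information matrix and a bound on likelihood ratios, and neither has to be small. The theorem also allows edges within a time slice and correlated approximate belief states. For a logistic network with weight matrix $w$ and a product approximation, we obtain the rate $\exp(-O(1+\|w\|^2))$, whatever the size and connectivity of the network. This exponent is optimal up to a constant factor.

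## 1 Introduction

To monitor a partially observed process, we maintain a *belief state*: the distribution of the current state given the evidence so far. When the state consists of many variables, this distribution is too large to store. A common remedy is to keep a compact approximation, update it at each step, and project the result back to compact form. Every projection introduces an error, so we need to know how quickly old errors are forgotten.

Boyen and Koller [3] answered this question with a contraction argument. Suppose that a transition reduces the relative entropy between the true and approximate belief states by a fraction $\gamma^*$, and that a projection adds at most $\varepsilon$. Then the expected error never exceeds $\varepsilon/\gamma^*$. For a structured process and a product approximation, their Theorem 5 gives

$$\gamma^*=(\gamma/r)^q .$$

Here each subprocess has mixing rate at least $\gamma$, depends on at most $r$ subprocesses, and influences at most $q$. The later erasure comparison of Polyanskiy and Wu [14], combined with Shearer's inequality, improves this to $\gamma^q$.

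Both bounds count edges. Consider $n$ binary variables, each responding noisily to a weighted sum of all the variables, with weights $\pm1/\sqrt n$. No single edge has much effect, yet $q=n$, and the guarantee is exponentially weak. The usual weak-interaction conditions fail as well, since the absolute weights entering a variable sum to $\sqrt n$.

We show that contraction survives in such systems. We designate some edges as *direct*, let $q$ count only those, and prove the rate

$$\gamma^*=\frac{\gamma^q}{1+\Lambda},\qquad \Lambda=\frac{(2+B)\,I}{\ln(1+e^{-d})}.$$

The remaining edges act through noisy signals. The number $I$ bounds the operator norm of their finite-difference Fisher information matrix, $d$ bounds its diagonal, and $B$ bounds the log-likelihood ratios of a single signal. If every edge is direct, then $\Lambda=0$ and we recover $\gamma^q$. In the example above we may take no edge to be direct. The rate is then independent of $n$ whenever the weight matrix has bounded norm and the response probabilities are smooth and bounded away from 0 and 1.

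The main statement is Theorem 7. Its proof compares the process with a more informative one, in which some signals are observed twice. If the original process lost almost no information, the more informative one would have to create information, which is impossible.

## 2 Basic framework

The current state is $X=(X_1,\dots,X_n)$, taking values in a finite product set $\Omega$. A transition produces $Y=(Y_1,\dots,Y_m)$, possibly in a different finite space. We compare two distributions for $X$, a true one $\varphi$ and an approximate one $\psi$, and assume that $D[\varphi\|\psi]=\sum_x\varphi(x)\ln(\varphi(x)/\psi(x))$ is finite.

If $V$ is generated from $X$ by a fixed random mechanism, $D[V]$ denotes the relative entropy between its laws under $\varphi$ and under $\psi$. Thus $D[X]=D[\varphi\|\psi]$. The transition *contracts at rate* $\gamma^*$ for $\psi$ if

$$D[Y]\le(1-\gamma^*)\,D[X]\qquad\text{for every }\varphi .$$

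We freely use the chain rule, convexity and data processing for relative entropy. For a matrix, $\|\cdot\|$ is the operator norm and $\preceq$ is the positive semidefinite order.

**Definition 1** The *mixing rate* of a stochastic matrix $Q$ is $\min_{a,a'}\sum_b\min[Q(b\mid a),Q(b\mid a')]$. □

**Fact 1** ([8]; [3, Theorem 3]) *A stochastic matrix with mixing rate at least $\gamma$ contracts at rate $\gamma$ for every $\psi$.*

To do better, we need some structure in $\psi$. We use the block factorization property of Caputo and Parisi [6].

**Definition 2** Let $C\ge1$. We call $\psi$ *$C$-factorizing* if the following holds for $\psi$ and for every distribution obtained from it by conditioning on some of the variables. For every $\varphi$, and every random set $U$ of unconditioned variables that contains each of them with probability at least $p$,

$$p\,D[X]\le C\,E_U\big[D[X]-D[X_{U^c}]\big].\qquad\square$$

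**Fact 2** (Shearer's inequality) *Every product distribution is 1-factorizing.*

**Proof** Let $c_i=E_\varphi D[\varphi(\cdot\mid X_{<i})\|\psi_i]$, where the conditional law is that of $X_i$. Then $c_i\ge0$ and $D[X]=\sum_ic_i$. The chain rule and convexity give $D[X_{U^c}]\le\sum_{i\notin U}c_i$. Now average over $U$. Conditioning preserves the product form. ∎

Many correlated distributions qualify too. For pairwise Markov random fields, [1, Theorem 1.7] bounds $C$ in terms of the maximum degree, the spectral independence constant and a lower bound on conditional marginals. We never assume any structure in $\varphi$.

## 3 Dense contraction

We begin with a process that has no direct edges. It emits finite-valued *signals* $Z=(Z_1,\dots,Z_m)$, which are independent given $X$, with $Z_l\sim W_l(\cdot\mid X)$. Each signal may depend on the whole state.

For $x,x'\in\Omega$, let $x^i$ be $x$ with its $i$th coordinate replaced by $x'_i$. Define the positive semidefinite $n\times n$ matrices

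$$M^l_{ij}=\sum_{z:\,W_l(z\mid x)>0}\frac{\big(W_l(z\mid x^i)-W_l(z\mid x)\big)\big(W_l(z\mid x^j)-W_l(z\mid x)\big)}{W_l(z\mid x)},\qquad M=\sum_lM^l .$$

The entries keep their signs, so influences in different directions can cancel.

**Definition 3** The signals have *parameters* $(I,d,B)$ if, for all $x,x',i,l,z$,

$$\|M\|\le I,\qquad M_{ii}\le d,\qquad W_l(z\mid x)\le e^BW_l(z\mid x').$$

We write $\Lambda=\Lambda(I,d,B)=(2+B)I/\ln(1+e^{-d})$. □

One may always take $d=I$, and $\Lambda\le2(2+B)Ie^d$. If $I$ or $d$ is zero, the signals do not depend on $X$ and $D[Z]=0$, so in this section we assume that both are positive. By the last condition, after discarding impossible values we may also assume that every $W_l(z\mid x)$ is positive.

Our more informative process is constructed as follows. Given $X$, draw an independent second copy $Z'_l$ of each signal. For $S\subseteq\{1,\dots,m\}$, let $O_S=(Z,Z'_S)$. Choose $S$ independently of everything else, including each $l$ independently with probability $s\in[0,1]$. Put

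$$F_\varphi(s)=E_S\,D[O_S],\qquad g_S(o)=\ln\frac{P_\varphi[O_S=o]}{P_\psi[O_S=o]} .$$

Then $F_\varphi$ is a polynomial in $s$, with $F_\varphi(0)=D[Z]$ and $F_\varphi(1)\le D[X]$. Writing a subscript $x$ for conditioning on $X=x$, we also put

$$h(x)=E_S\,E_x[g_S(O_S)],\qquad v(x)=E_S\,\mathrm{Var}_x[g_S(O_S)].$$

The first lemma is a finite-difference Cramér–Rao bound. It says that $h$ cannot change quickly unless $g_S$ fluctuates.

**Lemma 3** *Let $\kappa(s)=I\,(e^{(1+s)d}-1)/d$. For all $x,x'$,*

$$\sum_i\big(h(x^i)-h(x)\big)^2\le\kappa(s)\,v(x).$$

**Proof** Let $L_i=P_{x^i}[O_S]/P_x[O_S]$ be the likelihood ratio of the observed value. For each $S$ we have $E_xL_i=1$, so

$$h(x^i)-h(x)=E_SE_x\big[(L_i-1)(g_S-E_xg_S)\big].$$

Let $H_{ij}=E_SE_x[(L_i-1)(L_j-1)]$. For any unit vector $a$, Cauchy–Schwarz gives

$$\Big(\sum_ia_i\big(h(x^i)-h(x)\big)\Big)^2\le(a^{\top}Ha)\,v(x).$$

It therefore suffices to show that $H\preceq\kappa(s)\,\mathrm{Id}$.

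Each observed copy of signal $l$ contributes a factor $1+M^l_{ij}$ to $E_x[L_iL_j]$. Averaging over $S$,

$$H_{ij}=\prod_l(1+M^l_{ij})(1+sM^l_{ij})-1 .$$

Thus $H=\sum_{k\ge1}e_k$, where $e_k$ is the sum of the entrywise products of $k$ different members of the list $M^1,sM^1,\dots,M^m,sM^m$. The list sums to $(1+s)M$.

Write $\circ$ for the entrywise product, which preserves positive semidefiniteness by the Schur product theorem. Expanding $((1+s)M)^{\circ k}/k!$ gives $e_k$ plus a nonnegative combination of products with a repeated member. Hence $e_k\preceq(1+s)^kM^{\circ k}/k!$. The same theorem gives

$$M^{\circ k}\preceq(I\cdot\mathrm{Id})\circ M^{\circ(k-1)}\preceq I\,d^{k-1}\,\mathrm{Id}.$$

Summing over $k$ proves the claim. ∎

The second lemma explains why repetition is useful. If the log-likelihood ratio still fluctuates when the state is fixed, then a second look at the signals must bring new information.

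**Lemma 4** $E_\varphi\,v(X)\le2(2+B)\,F'_\varphi(s)$.

**Proof** Let $\delta_{l,S}=g_{S\cup\{l\}}-g_{S\setminus\{l\}}$. Differentiating the polynomial $F_\varphi$ gives the Margulis–Russo formula

$$F'_\varphi(s)=\sum_lE_S\big[D[O_{S\cup\{l\}}]-D[O_{S\setminus\{l\}}]\big]=\sum_lE_SE_\varphi\,\delta_{l,S}.\tag{1}$$

Fix $x$ and $S$, and group the observed copies of each signal into one block. The blocks are independent. By the Efron–Stein inequality [2], $\mathrm{Var}_x\,g_S$ is at most the sum over $l$ of the expected variance in block $l$ with the other blocks fixed.

Fix the other blocks. Write $g_{S\setminus\{l\}}=a(z)$ and $g_{S\cup\{l\}}=b(z,z')$, where $z,z'$ are independent with law $W_l(\cdot\mid x)$. The function $b$ is symmetric, and $\delta_{l,S}=\delta(z,z')=b(z,z')-a(z)$.

If $l\notin S$, we use the identity $a(z)-a(z')=\delta(z',z)-\delta(z,z')$ to get

$$\mathrm{Var}\,a=\tfrac12E\big(a(z)-a(z')\big)^2\le2E\delta^2 .$$

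If $l\in S$, then Efron–Stein and symmetry give

$$\mathrm{Var}\,b\le2E\,\mathrm{Var}[b\mid z]\le2E\big(b-a(z)\big)^2=2E\delta^2 .$$

Consequently,

$$E_\varphi\,v(X)\le2\sum_lE_SE_\varphi\,\delta_{l,S}^2.\tag{2}$$

Now $\delta_{l,S}$ is the logarithm of the ratio of $P_\varphi[Z'_l\mid O_{S\setminus\{l\}}]$ to $P_\psi[Z'_l\mid O_{S\setminus\{l\}}]$. Both are averages of $W_l(Z'_l\mid x)$ over $x$. Hence $\delta_{l,S}\le B$, and $E_\varphi e^{-\delta_{l,S}}=1$. For every real $y\le B$,

$$y^2\le(2+B)(e^{-y}-1+y).$$

For $y\le0$ this follows from $e^{-y}-1+y\ge y^2/2$. For $y\ge0$, the function $(2+y)(e^{-y}-1+y)-y^2$ vanishes at zero and has derivative $1-(1+y)e^{-y}\ge0$.

Therefore $E_\varphi\delta_{l,S}^2\le(2+B)E_\varphi\delta_{l,S}$. Combine this with (1) and (2). ∎

The third lemma is a standard modified logarithmic Sobolev inequality, which we prove in the form we need.

**Lemma 5** *Let $\psi$ be $C$-factorizing, let $\varphi$ have the same support, and let $\ell:\Omega\to\mathbb R$ differ from $\ln(\varphi/\psi)$ by a constant on that support. Then*

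$$D[\varphi\|\psi]\le\frac C2\sum_x\varphi(x)\max_{x'}\sum_i\big(\ell(x^i)-\ell(x)\big)^2 .$$

**Proof** Take $U$ to be a uniformly random singleton in Definition 2. This gives $D[X]\le C\sum_iE_\varphi D[\mu\|\nu]$, where $\mu$ and $\nu$ are the conditional laws of $X_i$ given the other variables, under $\varphi$ and $\psi$.

Regard $\ell$ as a function of coordinate $i$ alone. Then

$$D[\mu\|\nu]\le D[\mu\|\nu]+D[\nu\|\mu]=\tfrac12\sum_{a,b}\big(\mu(a)\nu(b)-\mu(b)\nu(a)\big)\big(\ell(a)-\ell(b)\big).$$

On the support, $\ell(a)-\ell(b)$ is the logarithm of the ratio of the two products. For positive $y,y'$ we have $|y-y'|\le\frac12(y+y')|\ln(y/y')|$. The last expression is therefore at most $\frac12\sum_{a,b}\mu(a)\nu(b)(\ell(a)-\ell(b))^2$.

Sum over $i$ and average over $\varphi$. The result is an average over $x\sim\varphi$ and over $x'$, where each $x'_i$ is drawn from its conditional law under $\psi$. Bound the average over $x'$ by the maximum. ∎

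Lemmas 3 and 4 concern $h$, whereas Lemma 5 concerns $\ln(\varphi/\psi)$. The two functions agree, up to an affine change, when $\varphi$ is extremal. This is the optimality equation used by Caputo, Münch and Salez [5]. We apply it at every value of $s$.

**Theorem 6** *If the signals have parameters $(I,d,B)$ and $\psi$ is $C$-factorizing, then for every $\varphi$,*

$$D[Z]\le\Big(1-\frac1{1+C\Lambda}\Big)D[X].$$

**Proof** Define a positive function $\lambda$ on $[0,1]$ by

$$\frac1{\lambda(s)}=1+\int_s^1\frac{d\tau}{C(2+B)\kappa(\tau)} .$$

Then $\lambda(1)=1$ and $\lambda'=\lambda^2/(C(2+B)\kappa)$. Since $\int_d^{2d}(e^y-1)^{-1}dy=\ln(1+e^{-d})$, we have $\lambda(0)=C\Lambda/(1+C\Lambda)$. Let

$$G(s)=\max_\varphi\big\{F_\varphi(s)-\lambda(s)D[\varphi\|\psi]\big\},$$

where $\varphi$ ranges over the distributions on the support of $\psi$. The objective is jointly continuous on a compact set, so the maximum is attained and $G$ is continuous. Data processing gives $G(1)\le0$. We must show that $G(0)\le0$.

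Fix $s<1$ and a maximizer $\varphi$. All observation probabilities are bounded away from zero, so $F_\varphi(s)$ is smooth in $\varphi$ on the closed simplex. If $\varphi(x)=0<\psi(x)$, moving a small mass $\zeta$ to $x$ would change $F_\varphi(s)$ by $O(\zeta)$ and lower $D[\varphi\|\psi]$ by $\zeta\ln(1/\zeta)-O(\zeta)$. This contradicts maximality. Hence $\varphi$ has the same support as $\psi$.

The partial derivatives of $F_\varphi(s)$ and $D[\varphi\|\psi]$ in $\varphi(x)$ are $h(x)+1$ and $\ln(\varphi(x)/\psi(x))+1$. It follows that $h-\lambda(s)\ln(\varphi/\psi)$ is constant on the support. Apply Lemma 5 with $\ell=h/\lambda(s)$, followed by Lemmas 3 and 4:

$$\lambda(s)^2D[\varphi\|\psi]\le\frac C2\,\kappa(s)\,E_\varphi v(X)\le C(2+B)\,\kappa(s)\,F'_\varphi(s).$$

In other words, $F'_\varphi(s)\ge\lambda'(s)D[\varphi\|\psi]$. Using the same $\varphi$ as a candidate at $s+\zeta$, we get

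$$\liminf_{\zeta\downarrow0}\frac{G(s+\zeta)-G(s)}\zeta\ge F'_\varphi(s)-\lambda'(s)D[\varphi\|\psi]\ge0 .$$

A continuous function whose lower right derivative is everywhere nonnegative is nondecreasing. Thus $G(0)\le G(1)\le0$. ∎

The argument never requires the posterior of $X$ given $Z$ to be weakly correlated. This is why it needs no smallness condition on the interactions.

## 4 Compound processes

Most processes also have a few strong dependencies, such as that of a variable on its own previous value. These may involve very large or infinite likelihood ratios, and a mixing rate describes them better. We now treat the two kinds of dependence together.

**Definition 4** A *compound process* assigns to each subprocess $l$ a set $P_l\subseteq\{1,\dots,n\}$ of *direct parents*. A transition first draws signals $Z_l\sim W_l(\cdot\mid X)$, independently given $X$. It then draws, in order and with fresh randomness,

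$$Y_l\sim R_l(\cdot\mid V_l,Y_{<l}),\qquad V_l=(X_{P_l},Z_l).$$

Let $\gamma_l\in[0,1]$ be a lower bound on the mixing rate of $R_l$ as a transition from $V_l$, valid for each fixed value of $Y_{<l}$. Put

$$\Gamma=\min_i\prod_{l:\,i\in P_l}\gamma_l ,$$

where an empty product is 1.

The *masked parameters* $(I,d,B)$ are defined as in Definition 3, with two changes. The rows and columns of $M^l$ indexed by $P_l$ are set to zero. The ratio bound for $W_l$ is required only when $x$ and $x'$ agree on $P_l$. □

If every $\gamma_l$ is at least $\gamma$, and each variable is a direct parent of at most $q$ subprocesses, then $\Gamma\ge\gamma^q$.

The idea is to pretend that subprocess $l$ reveals all of $V_l$ with probability $1-\gamma_l$, and otherwise reveals nothing. Each variable escapes direct exposure with probability at least $\Gamma$. The variables that escape are seen only through signals, to which Theorem 6 applies.

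**Theorem 7** *Consider a compound process with masked parameters $(I,d,B)$, and let $\psi$ be $C$-factorizing. For every $\varphi$,*

$$D[Y]\le(1-\gamma^*)\,D[X],\qquad\gamma^*=\frac{\Gamma}{C\,(1+C\Lambda)} .$$

*In particular, $\gamma^*=\Gamma/(1+\Lambda)$ for every product distribution $\psi$.*

**Proof** The first step is the peeling argument of [9, 14]. Fix $l$ and $J\subseteq\{l+1,\dots,m\}$. Given $(Y_{<l},V_J)$, the variable $Y_l$ is obtained from $V_l$ by the same stochastic matrix under $\varphi$ and $\psi$. Fact 1 and the chain rule give

$$D[Y_{\le l},V_J]\le\gamma_l\,D[Y_{<l},V_J]+(1-\gamma_l)\,D[Y_{<l},V_{J\cup\{l\}}].$$

Apply this for $l=m,m-1,\dots,1$. If the random set $A$ contains each $l$ independently with probability $1-\gamma_l$, the result is

$$D[Y]\le E_A\,D[V_A].\tag{3}$$

Now fix $A$, and put $N=\bigcup_{l\in A}P_l$ and $U=N^c$. Observing $V_A$ is equivalent to observing $(X_N,Z_A)$. Condition on a value of $X_N$, and regard $Z_A$ as a family of signals about $X_U$.

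No variable in $U$ is a direct parent of any $l\in A$. These signals therefore satisfy the ratio bound $e^B$. Their matrix $M$ is a principal submatrix of the sum over $l\in A$ of the masked matrices $M^l$. The omitted matrices are positive semidefinite, so the signals have parameters $(I,d,B)$ in the sense of Definition 3.

The conditional law of $X_U$ under $\psi$ is $C$-factorizing. Apply Theorem 6 and average over $X_N\sim\varphi$:

$$D[V_A]-D[X_N]\le\Big(1-\frac1{1+C\Lambda}\Big)\big(D[X]-D[X_N]\big).$$

This also holds trivially when $A$ or $U$ is empty. Together with (3), it yields

$$D[X]-D[Y]\ge\frac{E_A\big[D[X]-D[X_{U^c}]\big]}{1+C\Lambda}.$$

Finally, $P[i\in U]=\prod_{l:\,i\in P_l}\gamma_l\ge\Gamma$ for every $i$. By Definition 2, the numerator is at least $\Gamma D[X]/C$. ∎

Every system covered by [3, Theorem 5] is a compound process with constant signals and $C=1$. Theorem 7 then gives $\gamma^q\ge(\gamma/r)^q$. It also permits edges between subprocesses within a time slice, which the analysis in [3] excludes.

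A model need not come with signals already identified. We can choose the direct edges ourselves and compute everything from the original conditional probabilities.

**Corollary 8** *Let the $Y_l\sim T_l(\cdot\mid X)$ be independent given $X$, each with mixing rate at least $\gamma$. Choose any sets $P_l$ such that each variable lies in at most $q$ of them, and let $(I,d,B)$ be masked parameters of the $T_l$. For every $a\in(0,1)$ and every $C$-factorizing $\psi$, the process contracts at rate*

$$\frac{\big((1-a)e^{-B}\gamma\big)^q}{C\big(1+C\,\Lambda(I/a^2,\;d/a^2,\;B+\ln(1/a))\big)} .$$

**Proof** Obtain $T_l^0(\cdot\mid x_{P_l})$ from $T_l$ by fixing the variables outside $P_l$ at arbitrary values. Put $\theta=(1-a)e^{-B}$ and $W_l=(T_l-\theta T_l^0)/(1-\theta)$. Then

$$aT_l\le(1-\theta)W_l\le T_l ,$$

so $W_l$ is stochastic and has masked ratio bound $e^B/a$.

Changing a variable outside $P_l$ changes $W_l$ by $1/(1-\theta)$ times the change in $T_l$. The quadratic form of each masked $M^l$ is therefore multiplied by at most $1/(a(1-\theta))\le1/a^2$.

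Let $R_l$ draw from $T_l^0$ with probability $\theta$ and copy $Z_l$ otherwise. This reproduces $T_l$, and $R_l$ has mixing rate at least $\theta\gamma$. Apply Theorem 7. ∎

For example, suppose that only self-edges are direct and the masked parameters are bounded. The rate is then linear in $\gamma$, however many neighbors each subprocess has.

## 5 Stable monitoring

We now return to the monitoring task, apply the bound to networks specified by weights, and examine how far it could be improved.

### 5.1 Approximate monitoring

Consider a Markov process on $\Omega$ that emits a response depending on its current state. Let $\sigma^{(t)}$ be the true posterior belief state and $\tilde\sigma^{(t)}$ the one we maintain. Propagating $\tilde\sigma^{(t)}$ and conditioning on the next response gives $\hat\sigma^{(t+1)}$, which is then approximated by $\tilde\sigma^{(t+1)}$. We start with $\hat\sigma^{(0)}=\sigma^{(0)}$. As in [3], the scheme *incurs error* $\varepsilon$ if, at every step,

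$$D[\sigma^{(t)}\|\tilde\sigma^{(t)}]\le D[\sigma^{(t)}\|\hat\sigma^{(t)}]+\varepsilon .$$

**Theorem 9** *Suppose that the transition is a compound process with $\Gamma>0$, that every $\tilde\sigma^{(t)}$ is $C$-factorizing, and that the scheme incurs error $\varepsilon$. For any observation model and every $t$,*

$$E\,D[\sigma^{(t)}\|\tilde\sigma^{(t)}]\le\frac{C(1+C\Lambda)}{\Gamma}\,\varepsilon ,$$

*where the expectation is over the true law of the responses.*

**Proof** Call the left side $e_t$. Given the responses up to time $t$, Theorem 7 contracts the divergence by the factor $1-\gamma^*$. By the chain rule for the pair consisting of the new state and its response, conditioning does not increase the expected divergence. Hence $e_{t+1}\le(1-\gamma^*)e_t+\varepsilon$. Since $e_0\le\varepsilon$, induction gives $e_t\le\varepsilon/\gamma^*$. ∎

The same proof works with any valid contraction rate, including those of Corollary 8 and Theorem 11.

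Boyen and Koller found experimentally that overlapping clusters can improve accuracy, and asked for conditions explaining this. Theorem 9 gives a condition at the level of the guarantee. Replacing product approximations by $C$-factorizing ones improves the bound whenever it reduces $\varepsilon$ by a factor greater than $C^2$.

### 5.2 Monitoring in weighted networks

Let $X\in\{0,1\}^n$, let $w$ be a real $m\times n$ matrix with $\|w\|=\beta>0$, and let $b\in\mathbb R^m$. Subprocess $l$ responds to the field $u_l$, where $u=b+wX$.

**Lemma 10** *Suppose that the signals are binary, with $P[Z_l=1\mid X]=f_l(u_l)$. Assume that $f_l:\mathbb R\to[p,1-p]$ for some $p>0$, with $|f_l'|\le k_1$ and $|f_l''|\le k_2$. Then the signals have parameters*

$$I=\frac{(k_1\beta+k_2\beta^2/2)^2}{p(1-p)},\qquad d=\frac{k_1^2\beta^2}{p(1-p)},\qquad B=\ln\frac1p .$$

**Proof** Let $\Delta_{li}=f_l(u_l+w_{li}(x'_i-x_i))-f_l(u_l)$. Then $M\preceq\Delta^\top\Delta/(p(1-p))$. Every row and column of $w$ has Euclidean norm at most $\beta$. Since $|\Delta_{li}|\le k_1|w_{li}|$, the value of $d$ follows.

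By Taylor's theorem, $\Delta$ differs from $\mathrm{diag}(f_l'(u_l))\,w\,\mathrm{diag}(x'-x)$ by a matrix with entries at most $k_2w_{li}^2/2$ in absolute value. Its absolute row and column sums, and hence its norm, are at most $k_2\beta^2/2$. This gives $I$. The value of $B$ is immediate. ∎

With Theorem 6, this proves the claim made in the introduction.

The logistic function needs one more idea, because it is not bounded away from 0 and 1. We simulate it from a Gaussian observation of the field, together with a correcting signal whose likelihood ratios are bounded. Let $\Phi$ be the standard normal distribution function.

**Theorem 11** *Let the binary variables $Y_l$ be independent given $X$, with $P[Y_l=1\mid X]=f(u_l)$ and $f(y)=1/(1+e^{-y})$. For every product distribution $\psi$, the process contracts at rate*

$$\frac{2\Phi(-\beta/2)}{1+\Lambda\big(8(\beta+2\beta^2)^2,\;8\beta^2,\;2\big)}\ \ge\ e^{-K(1+\beta^2)},$$

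*where $K$ is an absolute constant.*

**Proof** We have $f'=f(1-f)$, $f''=f'(1-2f)$ and $f'''=f'(1-6f')$. Hence $|f''|,|f'''|\le f'$.

Let $A_\tau(y)=Ef(y+\sqrt\tau\,\xi)$ with $\xi$ standard normal, and write $A=A_1$. Then $|A_\tau''|,|A_\tau'''|\le A_\tau'$. The heat equation $\partial_\tau A_\tau=A_\tau''/2$ gives $\partial_\tau A'_\tau\ge-A'_\tau/2$. Thus $A'_\tau\le e^{(1-\tau)/2}A'$ for $0\le\tau\le1$. In particular $f'\le2A'$, and

$$|f-A|\le\tfrac12\int_0^1A'_\tau\,d\tau\le(\sqrt e-1)A'\le\tfrac23A'.$$

Put $\rho=(f-A)/A'$, so that $|\rho|\le2/3$. Differentiating $\rho A'=f-A$ gives

$$\rho'A'=f'-A'-\rho A'',\qquad\rho''A'=f''-A''-2\rho'A''-\rho A'''.$$

Hence $|\rho'|\le2$ and $|\rho''|\le8$.

Let $Z_l\in\{-1,1\}$ be signals with conditional means $\rho(u_l)$. Lemma 10 applies with $p=1/6$, $k_1=1$ and $k_2=4$, so these signals have the parameters in the statement.

Form an auxiliary compound process with $m+n$ outputs. The first $m$ copy the signals and have no direct parents. Output $m+i$ has the single direct parent $i$. It is blank with probability $\gamma=2\Phi(-\beta/2)$ and equals $X_i$ otherwise. Here $\Gamma=\gamma$, so Theorem 7 gives the stated rate for the auxiliary process. By data processing, it remains to generate $Y$ from its outputs.

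The normal laws with variance 1 and means $0$ and $\beta$ have common mass $\gamma$. When output $m+i$ is blank, draw from their normalized common part. Otherwise draw from the normalized remainder of the law with mean $\beta X_i$. This produces $\beta X$ plus a standard normal vector.

Multiply by $w/\beta$, add $b$, and add independent centered normal noise with covariance $\mathrm{Id}-ww^\top/\beta^2$. The result $\tilde u$ is $u$ plus a standard normal vector independent of $(X,Z)$.

Finally, set $Y_l=1$ with probability $f(\tilde u_l)+f'(\tilde u_l)Z_l$, which lies in $[0,1]$ because $f'=f(1-f)$. Given $X$, the $Y_l$ are independent, and

$$P[Y_l=1\mid X]=A(u_l)+A'(u_l)\rho(u_l)=f(u_l).$$

The last inequality in the statement follows from $\Lambda\le2(2+B)Ie^d$ and the usual lower bound on a normal tail. ∎

For instance, let $w$ be $\beta/\sqrt n$ times a Hadamard matrix. Then $q=r=n$, and the rates $(\gamma/r)^q$ and $\gamma^q$ vanish at least exponentially in $n$. Theorem 11 gives a rate independent of $n$ for every fixed $\beta$, however large.

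### 5.3 Tightness

Let $\gamma_{\rm opt}$ denote the largest valid contraction rate for a given process and a given $\psi$.

**Proposition 12** *The following hold with $\psi$ uniform.*

*(a) Adding $q$ subprocesses of mixing rate $\gamma$ to any family of signals can multiply $\gamma_{\rm opt}$ by exactly $\gamma^q$.*

*(b) For every $n\ge2$ there are signals with parameters $(4n/3,\,4/3,\,\ln3)$ and $\gamma_{\rm opt}\le10/n$.*

*(c) For every $m$ there are signals with parameters $(m/2,\,m/2,\,\ln2)$ and $\gamma_{\rm opt}\le4e^{-m/18}$. They form a logistic network with $\beta^2\le2m$.*

*(d) For arbitrarily large $B$ there are signals with parameters $(64,64,B)$ and $\gamma_{\rm opt}=O(B^{-1/2})$.*

**Proof** (a) Let each new subprocess independently output all of $X$ with probability $1-\gamma$, and a blank otherwise. The loss in relative entropy is then $\gamma^q(D[X]-D[Z])$.

For (b) and (c), take $\varphi=\psi\cdot(1+\zeta(k-E_\psi k))$ for a nonconstant function $k$, and let $\zeta\to0$. A second-order expansion gives

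$$\gamma_{\rm opt}\le E_\psi\mathrm{Var}_\psi[k(X)\mid Z]\,/\,\mathrm{Var}_\psi\,k(X).\tag{4}$$

(b) Let $X\in\{-1,1\}^n$, $y=\sum_iX_i/\sqrt n$ and $k=\frac12+\frac14\sin y$. Take $n$ signals in $\{0,1\}$, each with mean $k$. One variable changes $k$ by at most $1/(2\sqrt n)$, and $k(1-k)\ge3/16$. This gives the parameters.

The average of the signals estimates $k$ with mean square error at most $1/(4n)$. Also,

$$\mathrm{Var}\,k=\big(1-\cos^n(2/\sqrt n)\big)/32\ge(1-e^{-2})/32 .$$

Now use (4).

(c) Let $X$ be one bit, and let each of $m$ signals equal $X$ with probability $2/3$. This is the logistic network with biases $-\ln2$ and weights $2\ln2$. Each signal contributes at most $1/2$ to $M$. By Hoeffding's inequality, majority vote errs with probability at most $e^{-m/18}$. Use (4) with $k=X$.

(d) Take $X$ and $y$ as in (b). Fix a large $a$, put $B=a^2/2$, and define $\alpha\in(0,\pi/4)$ by $\sin^2\alpha=e^{-B}$. Use one binary signal with mean $\sin^2\vartheta$, where $\vartheta$ is $y-a$ clipped to $[\alpha,\pi/2-\alpha]$.

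When $4/\sqrt n\le\sin2\alpha$, one variable changes this mean by at most $4\sin(2\vartheta)/\sqrt n$. The variance of the signal is $\sin^2(2\vartheta)/4$, so $\|M\|\le64$.

Let $\varphi$ be $\psi$ conditioned on $y\ge a+2$. As $n\to\infty$, we have $D[X]\to-\ln\Phi(-a-2)=B+O(a)$. The signal equals 1 with probability $1-e^{-B}$ under $\varphi$. Under $\psi$ this probability is at most $2e^{-B}$, by Hoeffding's inequality. Thus $D[Z]\ge B-O(1)$, and $\gamma_{\rm opt}=O(1/a)$ for large $n$. ∎

So the factor $\gamma^q$ is exact, and the inverse linear dependence on $I$ is optimal. The exponential dependence on $d$ in Theorem 7, and on $\beta^2$ in Theorem 11, is optimal up to the constant in the exponent. The parameter $B$ cannot be dropped, although we leave a gap between $B^{-1}$ and $B^{-1/2}$.

## 6 Conclusion and extensions

We have shown that the rate at which a process forgets approximation errors need not deteriorate with its connectivity. A few strong edges can be charged individually, and all the others collectively through an information matrix. The resulting monitoring bound applies to dense networks at every fixed interaction strength.

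The closest earlier work after [3] is that of Polyanskiy and Wu [14], who developed the method of Evans and Schulman [9] into percolation bounds for Bayesian networks. Inequality (3) comes from their method. The case $\Lambda=0$ of Theorem 7 is a direct consequence of it and of block factorization, and we do not regard that case as the contribution of this paper. Their method treats a surviving node as exposing all of its parents, which is the loss that Theorem 6 avoids.

Several other results give contraction independent of dimension. Caputo, Münch and Salez [5] derive it from Wasserstein contraction together with a coupling condition on the reversed chain. We borrow their optimality equation but need neither hypothesis. Marcovici and Taati [12] treat positive-rate cellular automata that have finite neighborhoods and preserve a product measure. Our reference distribution need not be stationary, and its image need not be a product. Bounds resembling Theorem 6 are known for additive Gaussian noise [7, 10] and for random erasure of coordinates [11], whereas our signals may be arbitrary nonlinear functions of the state. Estimates like Lemma 3 appear in two-scale criteria for functional inequalities [16]. To our knowledge, the duplication argument of Lemma 4 and the resulting differential inequality are new.

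As in [3], our monitoring theorem takes the projection error $\varepsilon$ as a hypothesis. Conditions under which projection errors are small are studied by Boyen and Koller [4] and by Pfeffer [13]. Rebeschini and van Handel [15] bound the local error of block filters directly, under locality and strong mixing assumptions. These results complement ours. We have also not addressed the cost of a single update, which in a dense network may itself require approximation.

Three extensions seem worthwhile. The first is to determine the correct power of $B$. The second is to find a general condition that replaces bounded likelihood ratios and explains the logistic case. The third is to account for the benefit of evidence: our analysis uses only that responses do no harm on average, and informative responses may allow a better rate.
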